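# Sparse Latent Class Analysis: When Local Identifiability Implies Generic Global Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse latent class model is interpreted through its equality pattern, which records the classes that share a response distribution on each item. This interpretation requires the pattern and the parameters to be globally identifiable, whereas the usual check, nonsingularity of the Fisher information, is only local. We study when the local check suffices. Consider patterns in which every item has at most two levels and every two classes differ on at least two items. Within this family, against competitors with no more parameters, generic local and generic global identifiability are equivalent, with exactly two exceptions. Both have four informative items, and they have five and eight classes. For arbitrary patterns on binary items, we show that generic nonsingularity after deleting any one item makes the true model, for almost all parameter values, the unique most parsimonious latent class representation, with ties resolved in favour of fewer classes. For polytomous items, the same holds with any two items deleted. Under either theorem, and with a fixed number of items, a penalised likelihood consistently selects the number of classes and the pattern from the corresponding family. The unrestricted latent class model need not be identifiable.

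## 1 Introduction

Latent Class Analysis (LCA) describes a population as a mixture of groups within which the item responses are independent (Goodman, 1974). Its sparse version lets several classes share a response distribution, or *level*, on an item (Chen et al., 2017; Bowers and Culpepper, 2024). The resulting equality pattern gives the classes their meaning. Patterns with two levels per item are the sparsest informative ones. They include the DINA model of cognitive diagnosis and the basic local independence model of knowledge space theory.

Xu et al. (2026) learn the pattern by refining the unrestricted maximum likelihood estimate, and they prove consistency under the assumption that this first estimate is consistent. Sparse parameters form a null set, so generic results for the unrestricted model do not justify that assumption. In their own illustrative example, the unrestricted model is not even locally identifiable (Example 1 below). Their work therefore raises a prior question: when does the response distribution determine a sparse model? The Fisher information, from which they obtain standard errors, excludes nearby alternatives with the same pattern. It does not obviously exclude distant alternatives or different patterns.

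Existing global results need additional structure. Following Kruskal (1977) and Allman et al. (2009), Bowers and Culpepper (2024) treat a fixed pattern with three disjoint item sets, each of which separates all classes. Every two classes must then differ on three items, and $J$ binary items support at most $2^{(J-1)/2}$ classes. Gu and Xu (2020) give sufficient conditions for known restriction structures, and Lin and Xu (2026) study patterns generated by Boolean factor models. For general two-level patterns, rank tests and sources of non-identifiability are studied by Stefanutti et al. (2012) and Heller (2017). For the unrestricted model, Bocci and Chiantini (2013) deduce global identifiability from local identifiability with one item fewer, and Casarotti and Mella (2023) obtain sharper results. These arguments place the classes in general position, which an equality pattern does not allow.

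In this paper, we prove two local-to-global theorems in which the pattern is unknown. Both hold for almost all parameter values. The first is a complete classification. Among two-level patterns in which every two classes differ on at least two items, the Fisher information decides identifiability, except for two explicit patterns. The second covers any number of levels and compares the true model with every latent class model that is at least as parsimonious. It requires the information to stay nonsingular when any one item is deleted, or any two if there are polytomous items. For binary items, the two exceptions show that the deletion cannot be omitted. As a consequence, we obtain consistency for a version of the full-likelihood $L_0$ approach that Xu et al. (2026) suggest for future research.

The proofs use tensors with *free support*, in which any two nonzero entries differ in at least two indices. Such tensors have diagonal moment maps (Sjamaar, 1998; Franz, 2002). Van den Berg et al. (2025) combine this fact with the theory of Kempf and Ness (1979) to reduce the existence of a free form to unitary changes of basis. We use a related convexity argument to compare two free forms of one tensor. The change of basis turns out to be unitary up to scaling. Since it is also holomorphic in the class proportions, it is constant up to scaling, and the problem becomes combinatorial. The second theorem also has analogues in the rigidity theory of graphs (Tanigawa, 2015; Gortler et al., 2019).

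Section 2 gives the criteria and the theorems, Section 3 gives examples, and Section 4 discusses their scope. Proofs are in the Supplementary Materials.

## 2 The Proposed Criteria

### 2.1 Sparse LCA

There are $J\ge2$ items, and item $j$ has $r_j\ge2$ categories. A *pattern* $P$ consists of a number of classes $K$ and surjections $c_j:\{1,\dots,K\}\to\{0,\dots,m_j-1\}$. Class $k$ has the *word* $c(k)=(c_1(k),\dots,c_J(k))$. The parameter $\theta=(\nu,\beta)$ consists of class proportions $\nu_k$ and a probability vector $\beta_{ja}\in\mathbb R^{r_j}$ for each level $a$ of each item $j$. The response distribution is

$$\varphi_P(\theta)=\sum_{k=1}^K\nu_k\,\beta_{1,c_1(k)}\otimes\cdots\otimes\beta_{J,c_J(k)}.$$

Put $D(P)=K+\sum_jm_j(r_j-1)$, which is one more than the number of free parameters. A *relabelling* permutes the classes, and the levels within each item.

We call $P$ *regular* if the Jacobian of $\varphi_P$, with the sum of $\nu$ left free, has rank $D(P)$ at some point. Equivalently, the Fisher information is nonsingular almost everywhere. We write $P-A$ for the pattern with the items in $A$ deleted and all $K$ classes retained.

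We call $P$ *irredundant* if every two words differ in at least two positions. Two classes that differ on at most one item can be merged into one class without changing the distribution. Hence every representation with the smallest possible number of classes is irredundant. Let $\mathcal P_2$ be the family of irredundant patterns with all $m_j\le2$.

**Example 1.** In Table 1 of Xu et al. (2026), there are four classes and six binary items, and Classes 1 and 2 differ only on Items 3 and 6. Their contribution to these two items is a $2\times2$ table, which the unrestricted model describes with six parameters. The unrestricted likelihood is therefore constant along a surface through the true value.

Now change the probability of Class 1 on Item 6 from 0.20 to 0.95. The same failure persists, and the pattern becomes a member of $\mathcal P_2$ with words

$$000000,\qquad 001001,\qquad 010011,\qquad 111110.$$

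### 2.2 Identifiability of the Pattern

A class can always be split, so uniqueness must be understood relative to parsimony. Write $P'\preceq P$ if $D(P')<D(P)$, or if $D(P')=D(P)$ and $K'\le K$.

**Definition 1.** A pattern $P$ is *generically identifiable within* a family $\mathcal P$ containing it if the following holds for Lebesgue-almost every $\theta$. Whenever $P'\in\mathcal P$, $P'\preceq P$ and $\varphi_{P'}(\theta')=\varphi_P(\theta)$, the pair $(P',\theta')$ is a relabelling of $(P,\theta)$.

The competing parameter $\theta'$ is arbitrary and may lie on the boundary. Taking $P'=P$ gives the usual generic global identifiability for a known pattern.

### 2.3 Proposed Procedure

**Checking regularity.** For a pattern with all $m_j\le2$, define a matrix $R_P(\nu)$ as follows. Its rows are the words $x$ that belong to no class, and its columns are the pairs $(j,a)$ with $m_j=2$. The entry is $\nu_k$ if $x_j=a$ and $x$ differs from $c(k)$ exactly at $j$. It is zero otherwise. The matrix has at most $KJ$ nonzero rows and $2J$ columns.

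**Proposition 1.** *A pattern in $\mathcal P_2$ is regular if and only if $R_P(\nu)$ has full column rank for some $\nu\in\mathbb R^K$. For binary items, this holds for every pattern with distinct words and all $m_j\le2$.*

For general patterns, each Jacobian column is a sum of at most $K$ product vectors. The Gram matrix of the Jacobian can therefore be computed without forming the contingency table. Evaluating its determinant at a random integer point gives a randomised polynomial-time test of regularity.

**Selecting the model.** Given $N$ independent respondents with log-likelihood $l_P$, and a fixed finite family $\mathcal P$, let $\hat P$ minimise

$$\mathrm{IC}(P)=-2\max_\theta l_P(\theta)+D(P)\log N+K(P)\log\log N. \tag{1}$$

This is the BIC for the sparse model, with a smaller term that resolves ties.

### 2.4 Theoretical Results

Two patterns on four items play a special role:

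- the *star*, with words $0000,\ 0111,\ 1011,\ 1101,\ 1110$;
- the *parity pattern*, with the eight words that contain an even number of ones.

A pattern is *exceptional* if, after its one-level items are removed, it is a relabelling of one of these two.

**Theorem 1.** *Let $P\in\mathcal P_2$, with any numbers of response categories. Then $P$ is generically identifiable within $\mathcal P_2$ if and only if it is regular and not exceptional. Exceptional patterns are regular. If $P$ is irregular or exceptional, generic identifiability fails even when $P$ is known.*

Thus a rank computation settles generic identifiability throughout $\mathcal P_2$. The theorem also shows that, in this family, generic identifiability with a known pattern implies generic identifiability of the pattern itself.

**Theorem 2.** *Let $P$ be any pattern. Suppose that either*

*(a) all items are binary, and $P-\{j\}$ is regular for every $j$; or*

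*(b) $P-\{i,j\}$ is regular for all $i\ne j$.*

*Then $P$ is regular and generically identifiable within the family of all patterns.*

In other words, for almost every $\theta$, any other latent class representation has more parameters, or has equally many parameters and more classes.

**Theorem 3.** *Let the true pattern $P$ be regular and generically identifiable within the fixed finite family $\mathcal P$. For almost every true $\theta$, the probability that $\hat P$ is a relabelling of $P$ tends to one as $N\to\infty$. After relabelling, the maximum likelihood estimator under $\hat P$ is root-$N$ asymptotically normal, with covariance equal to the inverse Fisher information of $P$.*

## 3 Examples

The following case of Theorem 1 can be checked by inspection.

**Corollary 1.** *Let $P\in\mathcal P_2$. Suppose that some set of classes, every two of which differ on at least three items, uses every level of every item. Then $P$ is regular, and it is generically identifiable within $\mathcal P_2$ unless it is exceptional.*

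Indeed, let $\nu$ be the indicator of this set. The columns of $R_P(\nu)$ are then nonzero and have disjoint supports. In particular, with at least three two-level items, it suffices to have one class that is low on all of them and one that is high on all of them.

**Example 1 (continued).** In the modified pattern, Classes 1, 3 and 4 satisfy Corollary 1. Criterion (1), applied within $\mathcal P_2$, therefore recovers the pattern for almost all parameter values. No three disjoint item sets separate Classes 1 and 2, and the unrestricted model is not identifiable.

**Example 2.** Take binary items and an even $J\ge6$. The pattern of all even-weight words satisfies Corollary 1. It has $2^{J-1}$ classes, the largest number possible in $\mathcal P_2$.

Now remove the words of weights $2$ and $J-2$. After any one item is deleted, the words remain distinct, and each of the two constant words is at distance at least three from all others. Proposition 1 then shows that Theorem 2(a) applies, with $K=2^{J-1}-J(J-1)$. For $J=8$ this gives 72 classes, whereas a regular unrestricted model has at most 28.

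**Example 3.** The star on four binary items has 12 free parameters for 15 free cell probabilities, and its Fisher information is generically nonsingular. Nevertheless, the two rows below give the same response distribution.

| $\nu$ for $0000$ | $\nu$ for each other class | Probability at level 0 | Probability at level 1 |
|---|---|---|---|
| $1/2$ | $1/8$ | $1/2$ | $3/4$ |
| $8/9$ | $1/36$ | $5/8$ | $1/4$ |

Section S4 shows that this ambiguity occurs on an open set of parameters.

## 4 Discussion

The results give conditions under which the information matrix used for standard errors also establishes generic uniqueness of a sparse model. Theorem 1 is exact, but it compares only patterns in $\mathcal P_2$. Theorem 2 admits all patterns as competitors, but its condition is only sufficient. For instance, it does not cover two classes with three items. The unmodified pattern in Example 1, which has a three-level item, is covered by neither theorem.

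The qualification "almost every" is needed. The extended Hamming code of length eight has minimum distance four, so its pattern satisfies Theorem 2(a). It is also self-dual. By Poisson summation, the sum of its product vectors, with level vectors $u$ and $w$, is proportional to the same sum with level vectors $u+w$ and $u-w$. This gives particular parameter values that are not identified.

Finally, minimising (1) is a combinatorial problem, and we do not give an efficient algorithm for it. A procedure as fast as that of Xu et al. (2026), but valid without an identifiable first stage, would be valuable.

## Supplementary Materials

We work over $\mathbb C$, with $\nu$ unconstrained and the coordinates of each $\beta_{ja}$ summing to one.

### S1 Reduction to two forms of one tensor

Let $e_{ja}$ be the standard basis of $V_j=\mathbb C^{m_j}$, and write $e_x=\bigotimes_je_{jx_j}$. For an invertible matrix $G_j$ with columns $f_{ja}$, define $f_x$ in the same way. Given patterns $P$ and $P'$, put

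$$L=\operatorname{span}_k e_{c(k)},\qquad L'=\operatorname{span}_k f_{c'(k)}.$$

A *local operator* $X$ is a tuple of maps $X_j\in\operatorname{End}(V_j)$, acting on $\bigotimes_jV_j$ as $\sum_jX_j$. A superscript $-A$ denotes summation over the indices of the items in $A$.

**Lemma 1.** *Suppose that Definition 1 fails for $P$ against some $P'\preceq P$, and that either (i) $P$ is regular and $P,P'\in\mathcal P_2$, or (ii) every $P-\{j\}$ is regular. Then $K'=K$, $m_j'=m_j$, and both patterns are irredundant. Moreover, on a polydisc of values of $\nu$, there are holomorphic $\nu'$ and invertible holomorphic $G_j$, with column sums one, such that:*

1. *$T:=\sum_k\nu_ke_{c(k)}=\sum_k\nu_k'f_{c'(k)}$, and all these coefficients are nonzero.*
2. *If $X$ is local and $XT\in L$, every $X_j$ is diagonal in the basis $e$. If $XT\in L'$, every $X_j$ is diagonal in the basis $f$.*
3. *Some $G_j$ is not a monomial matrix.*
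4. *In case (ii), if $P-A$ is regular, $X$ is local on the remaining items, and $XT^{-A}\in L'^{-A}$, then every $X_i$ is diagonal in the basis $f$.*

*Proof.* Write $\varphi_P=\sum_aw_{ja}\otimes\beta_{ja}$, where $w_{ja}$ is the weighted sum, over the classes at level $a$ of item $j$, of their product vectors on the other items.

If $P-\{j\}$ is regular, the $w_{ja}$ are generically independent. Marginalising a null vector of the Jacobian of $\varphi_P$ shows that only its $\beta_j$ component can be nonzero, and independence then makes that component zero too. Hence $P$ is regular in both cases.

The pairs $(\theta,\theta')$ that have equal images and are not relabellings form a constructible set. Its projection to $\theta$ is invariant under scaling of $\nu$ and contains a non-null set of real parameters. The projection is therefore Zariski dense. By generic smoothness, there is a holomorphic section $\theta'=\psi(\theta)$ on a polydisc.

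Since $\varphi_P=\varphi_{P'}\circ\psi$ has rank $D(P)$, we get $D(P')=D(P)$ and hence $K'\le K$. After shrinking the polydisc, $\psi$ is biholomorphic onto an open set. We may thus assume that $\theta$ and $\theta'$ avoid any given proper subvarieties. In particular, weights are nonzero, the levels of each item are distinct, and all Jacobians below have their generic ranks.

*Case (i).* The levels of an item are linearly independent. By irredundancy, so are the $w_{ja}$. The range of the $j$th flattening of $\varphi_P$ is thus the span of the $\beta_{ja}$, and equally the span of the $\beta'_{ja}$. Hence $m_j'=m_j$ and $K'=K$. Fix $\beta$, and define $G_j(\nu)$ by

$$\beta'_{ja}=\sum_b(G_j)_{ba}\,\beta_{jb}. \tag{2}$$

The maps $\pi_j:e_{ja}\mapsto\beta_{ja}$ are injective and send $f_{ja}$ to $\beta'_{ja}$. This gives Property 1.

*Case (ii).* Marginalising gives

$$\varphi_{P-\{j\}}(\nu,\beta_{-j})=\varphi_{P'-\{j\}}(\nu',\beta'_{-j}). \tag{3}$$

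Comparing ranks yields $m'_j\le m_j$ for every $j$. Since $D(P')=D(P)$ and $K'\le K$, all these inequalities are equalities. The same comparison shows that $P'-A$ is regular whenever $P-A$ is. In particular, both patterns have distinct words after any one deletion, so both are irredundant.

Differentiating (3) in $\beta_j$ shows that $(\nu',\beta'_{-j})$ does not depend on $\beta_j$. Thus $\nu'$ depends only on $\nu$, and $\beta'_j$ only on $(\nu,\beta_j)$.

Fix $\beta_{-j}$, and apply functionals dual to the $w'_{ja}$ to the identity

$$\sum_aw_{ja}\otimes\beta_{ja}=\sum_aw'_{ja}\otimes\beta'_{ja}.$$

This gives (2) with $G_j$ depending only on $\nu$. The matrix $G_j$ is holomorphic and invertible, because it determines a diagonal block of the block-triangular derivative of $\psi$.

The difference of the two tensors in Property 1 is annihilated by $\bigotimes_j\pi_j$ for an open set of $\beta$. The first coordinates of the levels of item $j$ range over an open subset of $\mathbb C^{m_j}$, so the difference is zero.

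*Remaining properties.* In both cases, (2) shows that the column sums are one. If all $G_j$ were monomial, they would be permutation matrices and $\theta'$ would be a relabelling. This proves Property 3.

Suppose that $XT\in L$, and put

$$\dot\beta_{ja}=\sum_b(X_j)_{ba}(\beta_{jb}-\beta_{ja}).$$

Applying $\bigotimes_j\pi_j$ shows that $(\dot\nu,\dot\beta)$ is a null vector of the Jacobian for some $\dot\nu$. Hence $\dot\beta=0$. The off-diagonal entries of $X_j$ therefore vanish, in case (i) because the levels are distinct, and in case (ii) because $\beta$ ranges over an open set. The same argument applies to $P'$ and to $P'-A$, giving Properties 2 and 4. ∎

### S2 Both bases can be made orthogonal

**Lemma 2.** *At each $\nu$ in Lemma 1, there are Hermitian inner products on the $V_j$ for which both $(e_{ja})_a$ and $(f_{ja})_a$ are orthogonal.*

*Proof.* Reorder the two bases so that $G_j$ is block upper triangular with fully indecomposable diagonal blocks. Let $\ell_j$ be its block-diagonal part. Every nonzero entry of $\ell_j$ then occurs in a nonzero term of its determinant (Brualdi and Ryser, 1991, Section 4.2).

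*Scaling.* The set of matrices $\Delta_1\ell_j\Delta_2$, with $\Delta_1,\Delta_2$ positive diagonal, is closed in $GL(V_j)$. Indeed, the ratio of each determinant term to the determinant is invariant under scaling. Along a sequence converging in $GL(V_j)$, the nonzero entries therefore stay away from zero, and their log-moduli lie in a fixed affine subspace.

The function $\operatorname{tr}\{(\log\ell\ell^*)^2\}$ has compact sublevel sets in $GL(V_j)$, so it attains a minimum on this set. Rescale both bases so that $\ell_j$ is a minimiser, and declare the rescaled basis $e$ orthonormal.

Write $\ell_j=\exp(H_j)U_j$, with $H_j$ Hermitian and $U_j$ unitary, both block diagonal. Stationarity under left and right scaling gives

$$\operatorname{diag}H_j=0,\qquad \operatorname{diag}(U_j^*H_jU_j)=0.$$

Thus $H_j$ has zero diagonal both in $e$ and in the orthonormal basis $\tilde f=U_je$.

Write $G_j=\exp(W_j)\ell_j$, with $W_j$ strictly block upper triangular. Then

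$$T=\exp(W)\exp(H)\tilde T,$$

where $H$ and $W$ are local, and $\tilde T$ is supported on the words of $P'$ in the basis $\tilde f$.

*Induction.* Give each basis vector its block index as degree, and add degrees over items. Then $H$ preserves degree and $W$ lowers it. We prove, by downward induction on $d$, that the components of degree $d$ satisfy

$$T_d=\tilde T_d,\qquad HT_d=0,\qquad (WT)_d=0.$$

Let $T_>$ be the common part of $T$ and $\tilde T$ above degree $d$. By the induction hypothesis, $HT_>=0$, and $WT_>$ has no component above degree $d$. Hence

$$T_d=\exp(H)\tilde T_d+R,\qquad R=(WT_>)_d=(WT)_d.$$

The space $\mathcal X=\{(XT_>)_d:X\text{ local}\}$ contains $R$. It is invariant under $H$, because $HXT_>=[H,X]T_>$ and $[H,X]$ is local.

A local operator changes at most one letter of a word. Irredundancy of $P$ therefore gives $\mathcal X\perp T_d$, and irredundancy of $P'$ gives $\mathcal X\perp\tilde T_d$. As $H$ is Hermitian, also $\mathcal X\perp\exp(H)\tilde T_d$. It follows that $R=0$.

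Irredundancy and the zero diagonals give $\langle T_d,HT_d\rangle=\langle\tilde T_d,H\tilde T_d\rangle=0$. Subtracting,

$$\big\langle\tilde T_d,\;H\{\exp(2H)-I\}\tilde T_d\big\rangle=0.$$

Since $x(e^{2x}-1)>0$ for real $x\ne0$, we obtain $H\tilde T_d=0$ and $T_d=\tilde T_d$. This completes the induction.

Therefore $HT=WT=0$. By Property 2, all $H_j$ and $W_j$ are diagonal, and hence zero. So $f=\tilde f$. ∎

### S3 The common subspace

Fix a point $\nu^0$ of the polydisc and the inner products of Lemma 2 at that point. Put $F=L\cap L'$.

Join $e_{ja}$ to $f_{jb}$ when $(G_j)_{ab}\ne0$. From now on, a *block* is a connected component of this bipartite graph. Its $e$-vectors and $f$-vectors span the same subspace, whose dimension is the *size* of the block. An operator on $V_j$ is diagonal in both bases exactly when it is scalar on each block. In particular, block projections preserve $F$.

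By orthogonality, every $f_{jb}$ in a block of size at least two has at least two nonzero $e$-coordinates. By Property 3, such a block exists.

Let $\mathfrak t$ be the space of local operators whose components are diagonal in $e$ and have trace zero on each block. Define $\mathfrak t'$ in the same way for $f$.

**Lemma 3.** *(a) $L=F\oplus\mathfrak tT$ and $L'=F\oplus\mathfrak t'T$. The map $Z\mapsto ZT$ is injective on $\mathfrak t$ and on $\mathfrak t'$.*

*(b) Let $\Pi$ project onto a block of size $n$ in $V_j$, and let $X=\Pi X\Pi$ act on $V_j$. For $\eta,\delta\in F$,*

$$\langle\eta,X\delta\rangle=\frac{\operatorname{tr}X}{n}\,\langle\eta,\Pi\delta\rangle.$$

*(c) Every word in the $e$-support of a vector $f_{c'(k)}$ is a word of $P$, or arises from one by changing a single letter within its block.*

*Proof.* (a) By Lemma 2, at every $\nu$ we can write $G_j=\Delta_1U\Delta_2$, with $U$ unitary and $\Delta_1,\Delta_2$ positive diagonal. Then

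$$(G_j)_{ab}(G_j^{-1})_{ba}=|U_{ab}|^2.$$

The left side is holomorphic in $\nu$ and the right side is real, so both are constant. In particular, the support of $G_j$ is constant.

On this support, define the holomorphic functions

$$\lambda_{ab}(\nu)=\log\{G_j(\nu)_{ab}/G_j(\nu^0)_{ab}\},\qquad\lambda_{ab}(\nu^0)=0.$$

The array $\operatorname{Re}\lambda$ lies in the real linear space of arrays $(x_a+y_b)$. Any real linear form that vanishes on this space sends $\lambda$ to a holomorphic function with zero real part, which must be zero. Hence $\lambda_{ab}=x_a(\nu)+y_b(\nu)$, with $x,y$ holomorphic and zero at $\nu^0$.

There is thus a holomorphic tensor product $\Delta(\nu)$ of $e$-diagonal matrices such that

$$\Delta(\nu^0)=I,\qquad \Delta(\nu)^{-1}T(\nu)\in L'(\nu^0).$$

Differentiate at $\nu^0$. For every $\delta\in L$, we obtain an $e$-diagonal local operator $Z$ with $\delta-ZT\in L'$. This vector also lies in $L$. The block-scalar part of $Z$ maps $T$ into $F$, so $L=F+\mathfrak tT$.

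If $Z\in\mathfrak t$ and $ZT\in F$, Property 2 makes $Z$ diagonal in both bases, so $Z=0$. The same holds for $\mathfrak t'$. Since $\dim\mathfrak t=\dim\mathfrak t'$ and $\dim L=\dim L'$, part (a) follows.

(b) Define $\rho$ by $\langle\eta,X\delta\rangle=\operatorname{tr}(X\rho)$ for all $X\in\operatorname{End}(V_j)$. By irredundancy and orthogonality, $\rho$ is diagonal in both bases. It is therefore scalar on each block, which gives the formula.

(c) This follows from $L'\subset L+\mathfrak t'T$. ∎

We also use a classical covering fact (Taussky and Todd, 1948):

$$\text{six Hamming balls of radius one cannot cover }\{0,1\}^5. \tag{4}$$

### S4 Proofs of Proposition 1 and Theorem 1

**Proposition 1.** Take distinct levels, and extend them to a basis of $\mathbb R^{r_j}$. The Jacobian columns for $\nu$ are the basis vectors of the words of $P$. Modulo these, moving level $1-a$ of item $j$ towards level $a$ gives column $(j,a)$ of $R_P(\nu)$.

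The remaining directions leave the span of the levels of an item, and they occupy separate coordinates. They are generically independent. For a one-level item this holds because $w_{j0}\neq0$. For a two-level item of an irredundant pattern it holds because $w_{j0}$ and $w_{j1}$ are independent. A binary two-level item has no such direction. ∎

**Theorem 1: necessity.** If $P$ is irregular, the constant rank theorem gives a positive-dimensional fibre through almost every parameter.

The parity pattern is regular by the argument for Corollary 1, applied to $0000$ and $1111$. For the star, let $t$ be a null vector of $R_P(\nu)$ with $\nu>0$. Let $\nu_i$ be the weight of the word whose only zero is at $i$. The rows of weight one give $t_{j1}=0$. The rows of weight two give $t_{i0}/\nu_i+t_{j0}/\nu_j=0$ for all $i\ne j$. Hence $t=0$, and the star is regular.

To construct ambiguities, take unnormalised level vectors $u_j$ and $w_j$ for levels 0 and 1. Assume that they are not proportional and that $u_j>w_j>0$ entrywise.

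For the star, use coefficient 1 on $0000$ and coefficient 2 on the other words. This symmetric tensor corresponds to the classical tetrahedral quartic $g(u,w)=u^4+8uw^3$, which satisfies

$$g(u+2w,\,u-w)=9\,g(u,w).$$

The levels $u_j+2w_j$ and $u_j-w_j$ therefore give a second positive representation.

For the parity pattern, use coefficients $a_0,\dots,a_3>0$ on the four complementary pairs of words. Let $a_0$ belong to $\{0000,1111\}$, and take $a_0>a_1+a_2+a_3$. This is the four-qubit normal form of Verstraete et al. (2002). In the levels $u_j+w_j$ and $u_j-w_j$, odd words have coefficient zero and even words have coefficients $(a_0\pm a_1\pm a_2\pm a_3)/8>0$.

These constructions cover open sets of parameters, because the log-weights can be varied freely through the masses of the level vectors and, for parity, the $a_i$. Indeed, the five words of the star are affinely independent. On the parity words, the four pair indicators and the four coordinate signs form a basis. Adding one-level items affects neither construction.

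**Theorem 1: sufficiency.** Suppose that $P$ is regular but not generically identifiable within $\mathcal P_2$. There are finitely many $P'\preceq P$, so Lemmas 1–3 apply to one of them. We show that $P$ is exceptional.

Let $S$ be the set of items with a block of size two, and put $s=|S|\ge1$. For $j\in S$, all entries of $G_j$ and $G_j^{-1}$ are nonzero.

Identify $L$ with the functions on the classes through $g\mapsto\sum_kg(k)\nu_ke_{c(k)}$. Then $T$ is the constant function 1, and the inner product has positive weights $p_k=\|\nu_ke_{c(k)}\|^2$. The space $E=\mathfrak tT$ has the basis $z_j(k)=(-1)^{c_j(k)}$, $j\in S$.

Lemma 3(b) gives $z_jF\perp F$. Together with Lemma 3(a), this shows that $E=F^\perp$ and $FE\subset E$. The unital algebra $\{g:gE\subset E\}$ thus contains $F$. Like every unital subalgebra of $\mathbb C^K$, it is spanned by the indicators of a partition $C_1,\dots,C_q$. Each such indicator $g$ satisfies $\langle g,z\rangle=\langle1,gz\rangle=0$ for $z\in E$. So the algebra equals $F$.

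Consequently, $E$ consists of the functions with $p$-mean zero on every part, and

$$K=q+s,\qquad \sum_{i=1}^q(|C_i|-1)=s. \tag{5}$$

Items outside $S$ are constant on each part, since their level indicators lie in $F$. Every $z_j$ splits $C_i$ into two sets of equal $p$-weight, and at least $|C_i|-1$ different splits occur.

A single point has no such split, and three points have at most one. So each part either has at least four classes, or consists of two words that are complementary on $S$. In particular, $K\le2s$. The same statements hold for $P'$, with the same $q$ and $s$.

*Case 1: one of the two patterns has a part of size two.* The properties used below are symmetric, so suppose that it is $P$. Irredundancy gives $s\ge2$.

The sum of the two corresponding terms of $T$ lies in $F$. In the basis $f$, its letters outside $S$ are fixed, and its coefficient at $y\in\{0,1\}^S$ has the form

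$$\alpha\prod_{j\in S}A_j(y_j)+\gamma\prod_{j\in S}B_j(y_j).$$

All factors are nonzero, and $A_j$ is not proportional to $B_j$. The coefficient therefore cannot vanish at both ends of an edge of the cube. By irredundancy of $P'$, it must vanish at one end. The support is thus a parity class, and it is a union of parts of $P'$. Hence $2^{s-1}\le K\le2s$, so $s\le4$.

- If $s=4$, then $K=8$, $q=4$, and $P'$ is the parity pattern with all other items constant. All its parts have size two. Exchanging the roles of the patterns shows that $P$ is exceptional too.
- If $s=3$, the parity class contains no complementary pair, so it is a single part of size four. Then (5) gives $q=1$ and $K=4$, contradicting the part of size two.
- If $s=2$, there are two parts. Since $z_1,z_2$ are independent, they are $\{00,11\}$ and $\{01,10\}$ on $S$. Their weights form an invertible diagonal matrix $A$ and an invertible antidiagonal matrix $B$. The local operator with $X_1=BA^{-1}$ and $X_2^\top=-A^{-1}B$ annihilates both. Since $X_1$ is not diagonal, this contradicts Property 2.

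*Case 2: all parts have size at least four.* Then $s\ge3$ and $q\le s/3$. The $e$-support of $f_{c'(k)}$ is an $s$-dimensional cube, so Lemma 3(c) gives

$$2^s\le(s+1)K\le(s+1)(s+\lfloor s/3\rfloor).$$

Hence $s\le5$, $q=1$, $K=s+1$, and all items outside $S$ are constant.

The value $s=5$ contradicts (4). For $s=3$, Property 2 would embed the six-dimensional space of off-diagonal local operators into $(\bigotimes_jV_j)/L$, which has dimension four.

So $s=4$, and five classes admit four different balanced splits. A class carrying half the weight would permit only one split. Each split therefore has a side with two classes. Any two such sides intersect, since otherwise the fifth class would have weight zero. Four distinct, pairwise intersecting pairs have a common element. Thus $P$ is the star, with all other items constant. ∎

### S5 Proof of Theorem 2

The opening argument in the proof of Lemma 1 shows that restoring a deleted item preserves regularity. Under either hypothesis, $P$ and all $P-\{j\}$ are therefore regular. Suppose that $P$ is not generically identifiable, and apply Lemmas 1–3.

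**Step 1: localisation.** Let $\Pi$ project onto a block of size at least two in item $j$. Let $0\ne Z\in\mathfrak t$ be supported on this block. For $\delta\in F$, Lemma 3(a) gives

$$Z\delta=\eta+\sum_iZ_iT,\qquad \eta\in F,\quad (Z_i)_i\in\mathfrak t.$$

Sum over the index of item $j$. Each of $Z\delta$, $\eta$ and $Z_jT$ becomes a contraction of an element of $L'$, and so lies in $L'^{-\{j\}}$. By Property 4, every $Z_i$ with $i\ne j$ is diagonal in both bases, and hence zero. Thus

$$Z\delta=\eta+Z_jT. \tag{6}$$

Now take $\delta\in\Pi F$ with $\delta\perp T$. By Lemma 3(b), $Z\delta$ is orthogonal to both terms on the right of (6), so $Z\delta=0$. Lemma 3(b), applied to $Z^*Z$, then gives $\delta=0$. Therefore

$$\Pi F=\mathbb C\,\Pi T. \tag{7}$$

Call a choice of one block for each item a *compartment*. The component of $T$ in a compartment lies in $F$. It is nonzero exactly when the compartment contains a word of $P$, and also exactly when it contains a word of $P'$. By (7), a block of size at least two belongs to only one occupied compartment.

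Fix an occupied compartment with such a block. Let $C$ be its set of words of $P$, and put $\kappa=|C|$. Let $S$ be the set of items whose blocks in this compartment have sizes $n_i\ge2$, and put $s=|S|$. The levels in these blocks are used only by words in $C$. Every level is used, so irredundancy gives $s\ge2$.

Projecting Lemma 3(a) onto the compartment and using (7) shows that

$$\text{every function on }C\text{ is a sum of functions of single items in }S. \tag{8}$$

**Step 2: hypothesis (b).** Here the words of each pattern differ pairwise in at least three positions. Take distinct $i,j\in S$, and let $T_C$ be the component of $T$ in the compartment.

Define $\rho$ on $V_i\otimes V_j$ by $\langle T_C,XT_C\rangle=\operatorname{tr}(X\rho)$. This operator is diagonal in both product bases. The bipartite support graph of the tensor product of the two blocks is connected. Thus $\rho$ is a nonzero scalar on that product, and every pair of levels from the two blocks occurs in $C$.

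Take nonzero $Z,\tilde Z\in\mathfrak t$ supported on these two blocks, with diagonal entries $z(a)$ and $\tilde z(b)$. Decompose $Z\tilde ZT$ by Lemma 3(a), and sum over both items. As in Step 1, Property 4 gives

$$Z\tilde ZT=\eta+Z_iT+Z_jT,\qquad\eta\in F.$$

By (7), $z(a)\tilde z(b)$ is then a function of $a$ plus a function of $b$, over all pairs $(a,b)$. This is impossible, because neither factor is constant.

**Step 3: hypothesis (a).** Choose $j\in S$ with the smallest block size $n$, and put

$$\mu=\sum_{i\in S\setminus\{j\}}n_i\ge(s-1)n.$$

Consider the Jacobian of $P-\{j\}$. Take its columns for the $\kappa$ weights in $C$ and for the $\mu$ levels just counted. They are independent. Since the items are binary and the words in $C$ agree outside $S$, they lie in a space of dimension $2^{s-1}$. Together with (8), this gives

$$\kappa+\mu\le2^{s-1},\qquad \kappa\le\mu+n-s+1. \tag{9}$$

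The $e$-support of any $f_{c'(k)}$ in the compartment contains an $s$-dimensional binary cube. Let $Q$ be any such cube. By (8), it contains at most $s+1$ words of $C$. Let $h$ be the number of these words in the less occupied parity class of $Q$. Then

$$h\le\lfloor(s+1)/2\rfloor,\qquad \kappa\ge2h.$$

By Lemma 3(c), every point of the opposite parity class is within distance one of $C$. Each of the $h$ words covers $s$ such points, and every other word covers at most one. Hence $2^{s-1}\le\kappa+(s-1)h$.

Combining this with (9) gives $\mu\le(s-1)h$, so $2\le n\le h$, and

$$2^{s-1}\le(2s-1)h-s+1. \tag{10}$$

If $s\le4$, then $\kappa+\mu\ge4+2(s-1)>2^{s-1}$, contradicting (9). If $s=6$, the right side of (10) is at most $28<32$. If $s\ge7$, it is less than $s^2<2^{s-1}$.

So $s=5$. Now (10) forces $h=3$, so every such cube $Q$ contains six words of $C$. From (9) we obtain, in turn, $\mu\le10$, $n=2$ and $\kappa\le7$.

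Suppose that some block has size at least three. It then contains an $f$-vector with at least three nonzero coordinates. Otherwise all its $f$-vectors would have supports of size two, which by orthogonality are equal or disjoint, contradicting connectedness.

Choose a class of $P'$ that uses this vector. The three pairs among three of its nonzero coordinates give three cubes $Q$ whose other sides coincide. Each cube contains six words, and each word lies in at most two of the cubes. This gives $18\le2\kappa\le14$, a contradiction.

All five blocks therefore have size two. Then $\kappa=6$, and Lemma 3(c) contradicts (4). ∎

### S6 Proof of Theorem 3

Take an interior $\theta$ at which Definition 1 holds and the information is nonsingular. Put $p^*=\varphi_P(\theta)$.

Every candidate model has a compact image. If this image does not contain $p^*$, its maximised log-likelihood falls below the log-likelihood at $p^*$ by at least a constant multiple of $N$, with probability tending to one.

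If the image contains $p^*$, the maximum lies between the log-likelihood at $p^*$ and the saturated multinomial maximum. These two values differ by $O_p(1)$. By Definition 1, every such candidate that is not a relabelling of $P$ has a larger $D$, or the same $D$ and a larger $K$. Its excess penalty in (1) tends to infinity. Since $\mathcal P$ is finite, selection is consistent.

Under $P$, compactness and uniqueness give consistency of the maximum likelihood estimator up to relabelling. The parametrisation is smooth, $\theta$ is interior, all cell probabilities are positive, and the information is nonsingular. The standard theorem for multinomial maximum likelihood (Birch, 1964) then gives the stated normal limit. ∎

## References

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37.

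Birch, M. W. (1964). A new proof of the Pearson–Fisher theorem. *Annals of Mathematical Statistics*, 35.

Bocci, C. and Chiantini, L. (2013). On the identifiability of binary Segre products. *Journal of Algebraic Geometry*, 22.

Bowers, J. and Culpepper, S. (2024). Equivalence set restricted latent class models (ESRLCM). arXiv:2406.03653.

Brualdi, R. A. and Ryser, H. J. (1991). *Combinatorial Matrix Theory*. Cambridge University Press.

Casarotti, A. and Mella, M. (2023). From non-defectivity to identifiability. *Journal of the European Mathematical Society*, 25.

Chen, Y., Li, X., Liu, J., and Ying, Z. (2017). Regularized latent class analysis with application in cognitive diagnosis. *Psychometrika*, 82.

Franz, M. (2002). Moment polytopes of projective G-varieties and tensor products of symmetric group representations. *Journal of Lie Theory*, 12.

Goodman, L. A. (1974). Exploratory latent structure analysis using both identifiable and unidentifiable models. *Biometrika*, 61.

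Gortler, S. J., Theran, L., and Thurston, D. P. (2019). Generic unlabeled global rigidity. *Forum of Mathematics, Sigma*, 7.

Gu, Y. and Xu, G. (2020). Partial identifiability of restricted latent class models. *Annals of Statistics*, 48.

Heller, J. (2017). Identifiability in probabilistic knowledge structures. *Journal of Mathematical Psychology*, 77.

Kempf, G. and Ness, L. (1979). The length of vectors in representation spaces. In *Algebraic Geometry*, Lecture Notes in Mathematics 732. Springer.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra and its Applications*, 18.

Lin, M. and Xu, G. (2026). Characterizing identifiability in Boolean factor models. arXiv:2610.02682.

Sjamaar, R. (1998). Convexity properties of the moment mapping re-examined. *Advances in Mathematics*, 138.

Stefanutti, L., Heller, J., Anselmi, P., and Robusto, E. (2012). Assessing the local identifiability of probabilistic knowledge structures. *Behavior Research Methods*, 44.

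Tanigawa, S. (2015). Sufficient conditions for the global rigidity of graphs. *Journal of Combinatorial Theory, Series B*, 113.

Taussky, O. and Todd, J. (1948). Covering theorems for groups. *Annales de la Société Polonaise de Mathématique*, 21.

van den Berg, M., Christandl, M., Lysikov, V., Nieuwboer, H., Walter, M., and Zuiddam, J. (2025). Explicit non-free tensors. arXiv:2503.22650.

Verstraete, F., Dehaene, J., De Moor, B., and Verschelde, H. (2002). Four qubits can be entangled in nine different ways. *Physical Review A*, 65.

Xu, Y., Kaufmann, L., Chen, Y., Kateri, M., and Moustaki, I. (2026). Sparse latent class analysis for dichotomous responses: post-estimation refinement via item-level pseudo-likelihood. arXiv:2605.19034.
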